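\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

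\begin{document}
\title{\bfseries\scshape Convergence of eigenvector processes to multiplicative cascades for Gaussian block matrices on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limit of the eigenvector process $(\sum_{i\leqslant Nt}u(i)^2)_{t\in[0,1]}$ for GOE blocks of size $n$, coupled along a regular tree by Gaussian entries of variance $b/n^2$. The eigenvector is sampled from a shrinking window in the bulk, and the block size and the depth tend to infinity at arbitrary rates. We find a sharp mobility edge, given by an explicit functional of the $\mathrm{Sine}_1$ process. On one side, the process converges to a normalized, size-biased Mandelbrot cascade, and we compute all multifractal exponents of positive order. On the other side, the eigenvector is exponentially localized. The proof shows that the mass ratios across the edges of a tree become independent, with an explicit law. On a fixed tree, and for mesoscopic windows, this also holds for any centered entry distribution with unit variance and finite moments.
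\end{abstract}

\section{Introduction and main results}
Eigenvectors of mean-field random matrices are now known to resemble uniform vectors on the sphere in many respects. For Wigner matrices they are delocalized \cite{ESY09}, and their entries are asymptotically Gaussian \cite{BY17,BL26}. They also satisfy eigenstate thermalization \cite{CES21}. In particular, for a unit eigenvector $\bu$, the process
\begin{equation}\label{eq:X}
\X(t)=\sum_{i\leqslant Nt}u(i)^2,\qquad t\in[0,1],
\end{equation}
equals $t+O(N^{-1/2+\eps})$ with high probability.

In the bulk the error term is asymptotically Gaussian \cite{CES22,BC24}. Benigni and Rezaei Feyzabady \cite{BR25} studied such overlaps as processes. Their basic example is the convergence of $\sqrt{N/2}\,(\X(t)-t)$ to a Brownian bridge, and by changing the observables they realize a large class of Gaussian processes as limits. All of these describe small fluctuations around a flat profile. Here we pursue the question of which processes an eigenvector can produce in another direction. We keep the observable \eqref{eq:X} and the doubly stochastic normalization of generalized Wigner matrices, but we no longer require all variances to be of order $1/N$. The process $\X$ itself can then remain random.

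Such limits are known in one dimension. For critical random Schr\"odinger operators, Rifkind and Vir\'ag \cite{RV18} showed that the limit of $\X$ has a density proportional to
\begin{equation}\label{eq:RV}
\exp\left(\varsigma\mathbf B_{t-t_0}-\tfrac12\varsigma^2|t-t_0|\right),
\end{equation}
where $\mathbf B$ is a two-sided Brownian motion and $t_0$ is uniform. For Gaussian band matrices at the critical band width, Ghosal and Remy \cite{GR26} recently obtained a random limiting profile, described through the DMPK diffusion. For finitely many Wigner blocks with deterministic couplings, Stone, Yang and Yin \cite{SYY25} proved a transition from localized to flat eigenvectors.

A rougher behavior is predicted at Anderson transitions \cite{EM08} and on finite trees. There the eigenvectors should be \emph{multifractal}:
\[
\sum_i|u(i)|^{2q}\approx N^{-\tau(q)}\qquad\text{with $\tau$ nonlinear.}
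\]
For Wegner's $n$-orbital model on a finite Cayley tree, Tikhonov and Mirlin \cite{TM16} and Sonner, Tikhonov and Mirlin \cite{STM17} computed averaged one-site moments. Their derivation is not rigorous and uses the supersymmetric sigma model \cite{Efe97,Zir86}. An analogy with directed polymers appears in \cite{MG11}. Rigorous results on trees mostly concern the scalar Anderson model. On the infinite tree of large degree it has mobility edges \cite{AL25}. On finite trees, for regular enough potentials, its eigenvalue statistics are Poisson even at weak disorder \cite{AW06}. For the orbital model, localization at small coupling was proved in \cite{PSSS19}.

We find the limiting law of the whole process \eqref{eq:X} for the orbital model on a finite tree, on both sides of its transition. The couplings have the sigma-model scaling, as in \cite{SS18}.

\begin{defn}[Block matrices on a tree]\label{def:model}
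Fix $b>0$. Let $T$ be a finite tree and $N=n|T|$. The real symmetric matrix $W$ has $n\times n$ blocks indexed by $T$,
\[
W_{xx}=\sigma_xH_x,\qquad W_{xy}=\frac{\sqrt b}{n}V_{xy}\ \text{ if }x\sim y,\qquad W_{xy}=0\ \text{ otherwise.}
\]
The matrices $H_x$ and $V_{xy}=V_{yx}^\top$ are independent, and $\sigma_x=1+O(1/n)$ is chosen so that the variances in each row sum to one. In the \emph{Gaussian model}, $H_x$ is a GOE matrix with off-diagonal variance $1/n$, and $V_{xy}$ has independent standard Gaussian entries. In the \emph{Wigner model}, the entries of $\sqrt nH_x$ and $V_{xy}$ are i.i.d.\ up to symmetry, with a fixed centered law that has unit variance and finite moments of all orders.
\end{defn}

We write $\bu_x$ for the block of $\bu$ at $x$, $p_x=\|\bu_x\|^2$ for its mass, and $p(A)=\sum_{x\in A}p_x$. Fix $E\in(-2,2)$ and intervals $I_n$ of positive length whose endpoints tend to $E$. An eigenvector \emph{sampled from $I_n$} has the law $\bP_{I_n}$ defined by
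\[
\bE_{I_n}F=\frac{\E\sum_{\lambda\in I_n}F(\bu)}{\E\,\#\{\lambda\in I_n\}},
\]
where the sum runs over the eigenpairs $(\lambda,\bu)$ of $W$. Set
\[
\rho=\frac{\sqrt{4-E^2}}{2\pi},\qquad m=-\frac E2+\ii\pi\rho,\qquad \kappa=\pi b\rho^2=\frac{b(4-E^2)}{4\pi}.
\]
Let $(\zeta_j)$ be the $\mathrm{Sine}_1$ process of density one, and let $(g_j)$ be independent standard Gaussians. All our limits are built from the variable
\begin{equation}\label{eq:Y}
Y=\frac1\pi\sum_j\frac{\kappa\, g_j^2}{\zeta_j^2+\kappa^2}.
\end{equation}
It has mean one, and is known in physics as the local density of states of a grain with broadened levels \cite{EP93}. For each integer $K\geqslant2$ there is a unique value $\kappa_c$ of $\kappa$ for which
\[
\E[Y\log Y]=\log K,
\]
and the left side is smaller exactly when $\kappa>\kappa_c$ (Lemma \ref{lem:Y}).

We recall the definition of the cascade. Attach independent copies $Y_x$ of $Y$ to the nonempty words $x$ in $\{0,\dots,K-1\}$, and let $\Pi_x$ be their product over the nonempty prefixes of $x$. Let $\M_\ell$ be the distribution function of the measure on $[0,1]$ with density $\Pi_x$ on the $K$-adic interval coded by $x$, for $|x|=\ell$. This martingale converges to a limit $\M$. By the theorem of Kahane and Peyri\`ere \cite{KP76}, $\M=0$ if $\E[Y\log Y]\geqslant\log K$. Otherwise $\E\M(1)=1$, and for our $Y$ the function $\M$ is continuous with $\M(1)>0$ almost surely. Finally, let $\psi(q)=\log(K\E Y^q)$, let $q_*$ minimize $\psi(q)/q$ on $(0,\infty)$, and put
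\[
\tau(q)=q-1-\log_K\E Y^q\quad(0<q\leqslant q_*),\qquad \tau(q)=\frac{q}{q_*}\tau(q_*)\quad(q>q_*).
\]

\begin{thm}\label{thm:main}
Consider the Gaussian model on the $K$-ary tree $T$ of words of length at most $L$, with the blocks in lexicographic order. Let $n\to\infty$ and $L=L_n\to\infty$ at arbitrary rates, and sample $\bu$ from $I_n$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\kappa>\kappa_c$. For every bounded continuous function $F$ on the Skorokhod space,
\[
\bE_{I_n}F(\X)\longrightarrow\E\left[\M(1)\,F\left(\frac{\M}{\M(1)}\right)\right].
\]
Moreover $q_*>1$, and for every $q>0$, with errors $o(1)$ in probability,
\begin{equation}\label{eq:ipr}
\sum_{x\in T}p_x^q=|T|^{-\tau(q)+o(1)},\qquad\sum_{i=1}^N|u(i)|^{2q}=n^{1-q}\,|T|^{-\tau(q)+o(1)}.
\end{equation}
\item Suppose $\kappa\leqslant\kappa_c$. Then the random measure $\dd\X$ converges in distribution, for the weak topology, to a Dirac mass at a uniform point of $[0,1]$. If $\kappa<\kappa_c$, there is $c>0$ such that
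\[
\limsup_{n\to\infty}\ \bE_{I_n}\sum_{x,y\in T}p_xp_y\,e^{c\operatorname{dist}(x,y)}<\infty.
\]
\end{enumerate}
\end{thm}

Thus for $b>\pi\kappa_c$ there are mobility edges at $E=\pm2\sqrt{1-\pi\kappa_c/b}$. Between them the eigenvectors are neither localized nor flat, and $\tau$ is strictly concave on $(0,q_*)$. Since the block size may grow as slowly as one wishes, we may take $n=N^{o(1)}$, and then $\sum_i|u(i)|^{2q}=N^{-\tau(q)+o(1)}$. The equation for $\kappa_c$ agrees with the threshold for ergodicity at the root predicted in \cite{TM16,STM17}, if the eigenvalues of their transfer operator are read as the moments of $Y$. We are not aware of an earlier proof that an eigenvector of a matrix with independent entries converges to a multiplicative cascade.

Our second result isolates the product structure behind the cascade, and shows that it does not depend on the law of the entries.

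\begin{thm}\label{thm:tree}
Consider the Gaussian model, or the Wigner model with $|I_n|\geqslant n^{-1+\eps}$ for some $\eps>0$. Let $T$ be a fixed finite tree. Choose a uniform vertex $o$ and, independently, i.i.d.\ copies $(Y_e)$ of $Y$ on the edges. Let $\Pi_{o,x}$ be their product along the path from $o$ to $x$. Then under $\bP_{I_n}$,
\[
(p_x)_{x\in T}\xrightarrow[n\to\infty]{(d)}\left(\frac{\Pi_{o,x}}{\sum_{z\in T}\Pi_{o,z}}\right)_{x\in T}.
\]
For such windows, the limits of $\X$ and $\dd\X$ in Theorem \ref{thm:main} also hold in the Wigner model if $L_n\to\infty$ slowly enough.
\end{thm}

We do not treat eigenvectors with a prescribed index, and arbitrary growth of the depth is proved only in the Gaussian model.

The proof starts with a single block, on which each branch of the tree acts through a Schur complement. We show that an eigenvector of this block sends independent Gaussian vectors into the different branches. This step uses Brouwer's idea \cite{Bro95} that a large GOE block scatters like a circular ensemble. Moving the root then makes all the ratios independent, a structure familiar from the $H^{2|2}$ model on trees (see \cite{ST15} for that model). To reach arbitrary depth, we find a norm on the Green function of a branch that is multiplied at each level by an approximate copy of $Y$. This lets us run the moment recursion of \cite{KP76} at finite $n$. An exact identity for the first moment keeps the errors from accumulating.

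\section{Proof of main results}
All trees have degrees bounded by a fixed $\Delta$, and $E_n$ is an arbitrary sequence tending to $E$. Constants never depend on $n$ or on the tree, and estimates hold for $n$ large enough, uniformly in the tree. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Until Section \ref{sec:univ} the model is Gaussian. We first state the results on a single matrix that we use.

\begin{prop}\label{prop:inputs}
Let $H$ be an $n\times n$ GOE matrix and $\sigma=1+O(1/n)$.
\begin{enumerate}[label=(\alph*)]
\item \cite[Theorem 2]{APS17} For any deterministic symmetric $\Sigma$, let $\mathsf n(J)$ count the eigenvalues of $n\sigma H-\Sigma$ in $J$. For all intervals $J_1,\dots,J_k$, we have $\E\prod_{i=1}^k(\mathsf n(J_i)-i+1)_+\leqslant\prod_{i=1}^kC|J_i|$.
\item \cite[Theorem 1.1]{BMP22} Let $m_{\mathrm{sc}}$ be the Stieltjes transform of the semicircle law. For $r\geqslant1$, $\re z$ in a compact subset of $(-2,2)$ and $0<\im z\leqslant c$,
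\[
\left\|n^{-1}\Tr(H-z)^{-1}-m_{\mathrm{sc}}(z)\right\|_r\leqslant\frac{C_r}{n\im z}.
\]
For the blocks of the Wigner model this holds with $r=2$ and $\im z\geqslant C/n$ \cite{GNT18}.
\item The eigenvalues of $n\rho(\sigma H-E_n)$ converge to $(\zeta_j)$, also for Wigner blocks \cite{BEYY16}. So do the eigenangles of an $n\times n$ COE matrix $\mathsf U$, multiplied by $n/2\pi$, and $\E|\Tr\mathsf U^l|^2\leqslant2l$ for $l\geqslant1$ \cite{Meh04,Haa10}.
\end{enumerate}
\end{prop}

For nested intervals, the product in (a) counts the tuples of distinct eigenvalues in $J_1\times\dots\times J_k$. Let $f\geqslant0$ be even and nonincreasing on $\mathbb R_+$. Writing $f$ as a mixture of indicators of centered intervals, we obtain for the eigenvalues $\xi_j$ in (a)
\begin{equation}\label{eq:poisson}
\E\prod_j(1+f(\xi_j))\leqslant\exp\Big(C\int f\Big).
\end{equation}

\begin{lem}\label{lem:Y}
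The variable $Y$ is positive and unbounded, and has a finite exponential moment. As $\kappa\to\infty$, we have $\Var Y=(\pi\kappa)^{-1}+O(\kappa^{-2})$ and $\|Y-1\|_r=O(\kappa^{-1/2})$ for every $r$. The function $\kappa\mapsto\E[Y\log Y]$ is continuous and decreases strictly from $\infty$ to $0$.
\end{lem}
\begin{proof}
Write $Y=\sum_jf_\kappa(\zeta_j)g_j^2$, where $f_\kappa$ is the Poisson kernel. Integrating over the $g_j$ and using \eqref{eq:poisson}, which passes to $(\zeta_j)$, gives the exponential moment. By (b) and (c), $\|\sum_jf_\kappa(\zeta_j)-1\|_r\leqslant C_r/\kappa$. The conditional variance $2\sum_jf_\kappa(\zeta_j)^2$ has mean $(\pi\kappa)^{-1}$ and is $O(1/\kappa)$ in every $L^r$. This gives the asymptotics.

The process $t\mapsto\sum_jf_\kappa(\zeta_j-t)g_j^2$ is stationary and nonconstant, and $f_{\kappa+\delta}=f_\delta*f_\kappa$. Jensen's inequality gives strict monotonicity, and continuity follows by dominated convergence. As $\kappa\to\infty$ we have $0\leqslant\E[Y\log Y]\leqslant\Var Y\to0$. As $\kappa\to0$ we have $Y\to0$ while $\E Y=1$, so $\E[Y\log Y]$ cannot stay bounded.
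\end{proof}

The function $q\psi'(q)-\psi(q)$ is strictly increasing and equals $\E[Y\log Y]-\log K$ at $q=1$. Also $\psi(q)/q\to\infty$ at both ends of $(0,\infty)$. So $q_*$ is well defined, and $q_*-1$ has the sign of $\kappa-\kappa_c$.

\subsection{One block}
Let $\gamma$ be a deterministic symmetric $d\times d$ matrix with $d\leqslant2\Delta n$. We call it a \emph{load}. Let $V$ be an $n\times d$ standard Gaussian matrix independent of $H$, with columns $V_i$. Define
\[
B=n(\sigma H-E_n)-V\gamma V^\top,\qquad R=|1-m\gamma|^{-1},\qquad\cN(\gamma)=\Tr\log(1+|\gamma|^{3/2}).
\]
Let $(\xi_j,v_j)$ be the eigenpairs of $B$, and put $y_j=V^\top v_j$. Note that $R^2$ is comparable to $(1+\gamma^2)^{-1}$ and that $\cN$ is additive under direct sums. By \eqref{eq:poisson}, for \emph{every} load,
\begin{equation}\label{eq:regen}
\E\exp\left(\tfrac12\cN(bB^{-1})\right)\leqslant C.
\end{equation}
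By rotation invariance of $V$, we may take $\gamma$ diagonal in the proofs. For $0<\eps\leqslant1$,
\begin{equation}\label{eq:tail}
\#\{i:|\gamma_i|>\eps\}\leqslant2\cN(\gamma)\eps^{-3/2},\qquad\sum_{|\gamma_i|\leqslant\eps}\gamma_i^2\leqslant2\cN(\gamma)\eps^{1/2}.
\end{equation}
The next lemma shows that the small part of a load is absorbed by $H$. It only shifts the energy by $\Tr\gamma/n=O(n^{-1/2})$.

\begin{lem}\label{lem:tv}
There is $\delta_0>0$ with the following property. Suppose $\delta=\|\gamma\|_\HS\leqslant\delta_0$, and let $\Sigma=(V\gamma V^\top-\Tr\gamma)/n$. Up to a measure of mass at most $e^{-n}$, the law of $\sigma H-\Sigma$ has a density $\mathcal L$ with respect to that of $\sigma H$, and $\E\mathcal L^2\leqslant e^{C\delta^2}$. In particular the two laws are within $C\delta+o(1)$ in total variation.
\end{lem}
\begin{proof}
We have $\|\Sigma\|_\HS\leqslant\delta(\|V\|^2/n+\sqrt{d/n})$. This is at most $1$ outside an event of probability $e^{-n}$, which we discard. Let $\Sigma'$ be an independent copy of $\Sigma$. The formula for the density of a Gaussian shift gives
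\[
\E\mathcal L^2\leqslant\E\left[\mathbf 1_{\|\Sigma'\|_\HS\leqslant1}\exp\Big(\frac{n}{2\sigma^2}\Tr\Sigma\Sigma'\Big)\right].
\]
With $A=\Sigma'/\sigma^2$, the exponent is $\frac12\sum_i\gamma_i(V_i^\top AV_i-\Tr A)$. Integration over $V$ yields $\prod_i\det(1-\gamma_iA)^{-1/2}e^{-\gamma_i\Tr A/2}\leqslant\exp(\delta^2\|A\|_\HS^2)$.
\end{proof}

\begin{lem}\label{lem:moment}
Fix $r\geqslant1$ and $a>0$. For every load, every $d\times d$ matrix $D\geqslant0$ and every $1\leqslant s\leqslant n^{1/4}$,
\[
\Big\|\sum_j\frac{s\,\langle y_j,Dy_j\rangle}{\xi_j^2+s^2}\Big\|_r\leqslant C_{r,a}\,e^{a\cN(\gamma)}\Tr R^2D.
\]
\end{lem}
\begin{proof}
By the triangle inequality we may take $D=ww^\top$. The sum is then $s\|\sum_iw_i(B-\ii s)^{-1}V_i\|^2$. Changing the signs of the columns $V_i$ preserves their law and does not change $B$. Khintchine's inequality in a Hilbert space and the triangle inequality therefore reduce the claim to $w=e_i$.

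Let $B'=B+\gamma_iV_iV_i^\top$, which is independent of $V_i$, and let $h(s)=V_i^\top(B'-\ii s)^{-1}V_i$. The sum equals
\[
\frac{\im h}{|1-\gamma_ih|^2}\leqslant\frac{1}{1+\gamma_i^2}\cdot\frac{1+|h|^2}{\im h},
\]
because the quadratic form $(t,t')\mapsto|t-t'h|^2$ has determinant $(\im h)^2$ and trace $1+|h|^2$. Since $r$ and $a$ are arbitrary, it suffices to bound $\|h(s)\|_r$ and $\|1/\im h(s)\|_r$ by $C_{r,a}e^{a\cN}$, where $\cN=\cN(\gamma)$.

At most $n/2$ entries of $\gamma$ exceed $e^{2\cN/n}$ in modulus. Hence at least $n/2$ eigenvalues of $B'$ have modulus at most $n\|\sigma H\|+2n+e^{2\cN/n}\|V\|^2$. The coordinates of $V_i$ in the eigenbasis of $B'$ are independent Gaussians, so
\begin{equation}\label{eq:crude}
\|h(s)\|_r+\|1/\im h(s)\|_r\leqslant C_rn^Ce^{C\cN/n}.
\end{equation}
This is enough when $\cN\geqslant\log^2n$.

Suppose that $\cN\leqslant\log^2n$, and put $\Xi=(1+\cN)^4$. By \eqref{eq:tail}, removing $C\Xi$ entries of $\gamma$ leaves a load of Hilbert--Schmidt norm at most $\delta_0$. We apply Lemma \ref{lem:tv}, Cauchy--Schwarz and Proposition \ref{prop:inputs}(b) to that load, and restore the removed entries by interlacing. For $1\leqslant S\leqslant\sqrt n$ this gives
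\begin{equation}\label{eq:loadedlaw}
\|\Tr(B'-\ii S)^{-1}-m_S\|_r\leqslant C_r\Xi/S,
\end{equation}
where $m_S=m+o(1)$ is deterministic. Given $B'$, the Gaussian quadratic form $h(S)$ has this trace as its mean, and its variance is $2S^{-1}\im\Tr(B'-\ii S)^{-1}$. Thus $\|h(S)-m_S\|_r\leqslant C_r\Xi S^{-1/2}$, and in particular $\|h(s)\|_r\leqslant C_r\Xi$. Since $\im h(s)\geqslant\im h(ts)/t$ for $t\geqslant1$, we also get, for every $k$,
\[
\P\left(\im h(s)<\rho/t\right)\leqslant C_k(\Xi^2/t)^k,\qquad1\leqslant t\leqslant n^{1/4}.
\]
On the event $\im h(s)<\rho n^{-1/4}$ we use \eqref{eq:crude} and Cauchy--Schwarz. Altogether $\|1/\im h(s)\|_r\leqslant C_r\Xi^2$.
\end{proof}

We now identify the local limit. A load leaves the eigenvalue process unchanged in law and multiplies the vectors $y_j$ by $R$.

\begin{lem}\label{lem:local}
Let $\gamma$ be diagonal with $\cN(\gamma)$ bounded, and suppose that its first $k$ entries converge as $n\to\infty$. Keep only the first $k$ coordinates of each $y_j$, and let $R$ denote the limit of the corresponding $k\times k$ matrix. Then the marked point process $\{(\xi_j,\pm y_j)\}$ converges in distribution to $\{(\zeta_j/\rho,\pm R\mathbf g_j)\}$. Here the $\mathbf g_j$ are independent standard Gaussian vectors, independent of $(\zeta_j)$.
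\end{lem}
\begin{proof}
The claim for a longer list of coordinates implies the claim for a shorter one, and we may pass to subsequences. By \eqref{eq:tail}, adding boundedly many coordinates to the list leaves a remainder of Hilbert--Schmidt norm at most $\delta$. Lemma \ref{lem:tv} removes it at a cost $C\delta+o(1)$ and a change of $E_n$ by $o(1)$. Since $\delta$ is arbitrary, we may assume $d=k$. Adding a column to $V$, we may also assume that one entry of $\gamma$ is zero.

\emph{Step 1: no load.} For $\im z>0$ let $Q(z)=V^\top(B-z)^{-1}V=\sum_jy_jy_j^\top/(\xi_j-z)$. Let $Q_0$ be the same function for the zero load, so that $Q=Q_0(1-\gamma Q_0)^{-1}$. The marks in $Q_0$ are exactly independent Gaussian vectors. As in \cite{AW15}, write $Q_0(z)=Q_0(\ii s)+[Q_0(z)-Q_0(\ii s)]$. The terms of the bracket decay like $\xi_j^{-2}$. By Proposition \ref{prop:inputs}(a) and (c), the bracket converges in law to the same sum over $(\zeta_j/\rho,\mathbf g_j)$. By (b), $Q_0(\ii s)=m+O(s^{-1/2})+o(1)$ in $L^2$. Letting $n\to\infty$ and then $s\to\infty$, we find that $Q_0$ converges in law, locally uniformly, to
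\[
Q_\infty=\re m+\pi\rho\,P.
\]
The law of $P$ is determined by these brackets and the normalization $P(\ii\infty)=\ii$. The spectral measure of $\pi\rho P$ is $\sum_j\mathbf g_j\mathbf g_j^\top\delta_{\zeta_j/\rho}$.

\emph{Step 2: an invariance of $P$.} Let $\mathsf U$ be a COE matrix with eigenangles $\theta_j$, and let $\omega=e^{2\pi\ii\rho z/n}$. Let $P_n(z)$ be the upper left $k\times k$ corner of $\ii(\mathsf U+\omega)(\mathsf U-\omega)^{-1}$. The eigenvectors of $\mathsf U$ are Haar orthogonal and independent of the angles, so in law
\[
P_n(z)=\Gamma^{-1/2}\Big(\frac1n\sum_j\cot\Big(\frac{\theta_j}2-\frac{\pi\rho z}n\Big)\mathbf g_j\mathbf g_j^\top\Big)\Gamma^{-1/2},\qquad\Gamma=\frac1n\sum_j\mathbf g_j\mathbf g_j^\top\longrightarrow1.
\]
At $z=\ii s$ the mean of the cotangents is $\ii(1+\frac2n\sum_{l\geqslant1}\omega^l\Tr\mathsf U^{-l})$. The traces are centered and uncorrelated by rotation invariance, so by (c) this mean is $\ii+O(1/s)$ in $L^2$. The Gaussian weights add a fluctuation $O(s^{-1/2})$. The argument of Step 1 now gives $P_n\to P$ in law.

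Split $\mathsf U^*$ into blocks of sizes $k$ and $n-k$. The Schur complement formula gives
\[
(P_n-\ii)(P_n+\ii)^{-1}=\omega(\mathsf U^*)_{11}+\omega^2(\mathsf U^*)_{12}\big(1-\omega(\mathsf U^*)_{22}\big)^{-1}(\mathsf U^*)_{21}.
\]
For a diagonal unitary $k\times k$ matrix $\Omega$, the COE is invariant under $\mathsf U^*\mapsto(\Omega\oplus1)\mathsf U^*(\Omega\oplus1)$. Hence the random function $\cS=(P-\ii)(P+\ii)^{-1}$ has the same law as $\Omega\cS\Omega$.

\emph{Step 3: adding the load.} Let $\gamma$ now denote the limiting load, and $Q=Q_\infty(1-\gamma Q_\infty)^{-1}$ the limiting function. Put $M=m(1-m\gamma)^{-1}$, so that $\im M=\pi\rho R^2$, and define $\widetilde P$ by $Q=\re M+\pi\rho R\widetilde PR$. We have
\[
Q-M=(1-m\gamma)^{-1}(Q_\infty-m)(1-\gamma Q_\infty)^{-1},
\]
and the same identity with $\overline m$ and $\overline M$. Taking the quotient, we obtain
\[
(\widetilde P-\ii)(\widetilde P+\ii)^{-1}=R^{-1}(Q-M)(Q-\overline M)^{-1}R=\Omega\cS\Omega,\qquad\Omega=\frac{1-\overline m\gamma}{|1-m\gamma|}.
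\]
By Step 2, $\widetilde P$ has the law of $P$. Thus $\sum_jy_jy_j^\top\delta_{\xi_j}$ converges vaguely in law to $\sum_jR\mathbf g_j\mathbf g_j^\top R\,\delta_{\zeta_j/\rho}$.

The marked processes are tight by Proposition \ref{prop:inputs}(a) and Lemma \ref{lem:moment}. By (a), no limit has a double point. No limit has a zero mark either, because the coordinates $y_j(i)$ with $\gamma_i=0$ are standard Gaussians independent of $B$. Each limit is therefore determined by its matrix-valued measure.
\end{proof}

We use these lemmas through two objects. The first is the ratio
\[
U(w)=\frac{b\,\|(B-bm)^{-1}Vw\|^2}{\|Rw\|^2},\qquad w\in\mathbb R^d\setminus\{0\}.
\]
For the second, note that $\vartheta=\sigma\Tr H$ is a centered Gaussian of variance $2\sigma^2$, independent of $(B-\vartheta,V)$. Let $\chi$ be its density, and define a finite measure by
\[
\nu_\gamma(F)=\E\sum_j\chi(\xi_j-\vartheta)F(y_j)\qquad\text{for even functions $F$ on $\mathbb R^d$.}
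\]

\begin{prop}\label{prop:block}
For every load, and for $r\geqslant1$, $a>0$ and $D\geqslant0$,
\begin{equation}\label{eq:apriori}
\E U(w)^r\leqslant C_{r,a}e^{a\cN(\gamma)},\qquad\nu_\gamma(1)\leqslant C,\qquad\nu_\gamma\big(\langle y,Dy\rangle^r\big)\leqslant C_{r,a}e^{a\cN(\gamma)}(\Tr R^2D)^r.
\end{equation}
For each $\Lambda$, the following limits hold uniformly over loads with $\cN(\gamma)\leqslant\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item $U(w)$ converges to $Y$ in distribution and with all positive moments, uniformly in $w$.
\item Let $F$ be continuous with polynomial growth, and let $\mathbf g$ be a standard Gaussian vector. Uniformly over $D_1,\dots,D_k\geqslant0$ of trace at most $\Lambda$,
\[
\nu_\gamma\big(F((\langle y,D_ly\rangle)_{l\leqslant k})\big)-\rho\,\E F\big((\langle R\mathbf g,D_lR\mathbf g\rangle)_{l\leqslant k}\big)\longrightarrow0.
\]
\end{enumerate}
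\end{prop}
\begin{proof}
By independence, $\E\sum_j\varphi(\xi_j)F(y_j)=\E\sum_j(\varphi*\chi)(\xi_j-\vartheta)F(y_j)$. Let $f(t)=(1+t^2)^{-1}$. Since $\chi\leqslant C_rf^r*\chi$, the bounds \eqref{eq:apriori} follow from Lemma \ref{lem:moment} and Proposition \ref{prop:inputs}(a). In (ii) we may then assume that $F$ is bounded. If $\varphi$ is a continuous probability density supported in $[-\delta,\delta]$, then $|\chi-\varphi*\chi|\leqslant C\delta f*\chi$. So it is enough to prove (ii) with $\nu_\gamma$ replaced by $\E\sum_j\varphi(\xi_j)\delta_{y_j}$.

We compute moments. Let $\mathcal Y=b\sum_jy_jy_j^\top/|\xi_j-bm|^2$, so that $U(w)=\Tr(ww^\top\mathcal Y)/\|Rw\|^2$. We may take $\|w\|=1$, and then $\|Rw\|$ is bounded below in terms of $\Lambda$. In both (i) and (ii), a moment of order $k$ has the form
\[
\sum_{i_1,\dots,i_{2k}}D_1(i_1,i_2)\cdots D_k(i_{2k-1},i_{2k})\,c(i_1,\dots,i_{2k}),
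\]
where $c$ is $\E\prod_l\mathcal Y(i_{2l-1},i_{2l})$ or $\E\sum_j\varphi(\xi_j)\prod_ly_j(i_l)$. By sign symmetry, $c$ vanishes unless each index occurs an even number of times. Put $d_i=\sum_lD_l(i,i)$. Since $|D_l(i,i')|\leqslant\sqrt{d_id_{i'}}$, the total weight of such tuples is at most $(2k-1)!!(\sum_id_i)^k$.

It remains to show that $c$ is, up to $o(1)$ uniformly in the tuple, its value for the process $(\zeta_j/\rho,R\mathbf g_j)$. Given any sequence of tuples, relabel the coordinates and pass to a subsequence on which Lemma \ref{lem:local} applies. Lemma \ref{lem:moment} and Proposition \ref{prop:inputs}(a) provide uniform integrability. Lemma \ref{lem:moment} also shows that the terms with $|\xi_j|>s$ contribute $O(1/s)$ to each entry of $\mathcal Y$, in every $L^r$. This proves the claim about $c$.

The limiting laws have uniformly bounded exponential moments, so they are determined by their moments. In (i) the limit is $b\sum_jg_j^2/|\zeta_j/\rho-bm|^2$, which has the law \eqref{eq:Y} by stationarity of $(\zeta_j)$.
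\end{proof}

\subsection{Independence along a tree}
Let $\cW=n(W-E_n)$, and root $T$ at a vertex. Let $T_c$ be the \emph{branch} formed by $c$ and its descendants, and let $G^c$ be the inverse of the restriction of $\cW$ to $T_c$. By the Schur complement formula, $G^x_{xx}=B_x^{-1}$, where
\[
B_x=n(\sigma_xH_x-E_n)-\sum_{c\text{ child of }x}V_{xc}\gamma_cV_{cx},\qquad\gamma_c=bB_c^{-1}.
\]
The branches at the children of $x$ are independent. Given these branches, $B_x$ is a block with load $\gamma=\bigoplus_c\gamma_c$, and $R=\bigoplus_cR_c$ with $R_c=|1-m\gamma_c|^{-1}$. We write $\cN_c=\cN(\gamma_c)$. By \eqref{eq:regen}, $\E e^{\cN_c/2}\leqslant C$, whatever the size of the branch.

Let $x$ be the root. A vector $\bu$ lies in the kernel of $\cW$ if and only if $B_x\bu_x=0$ and $\bu_z=-\sqrt b\,G^c_{zc}V_{cx}\bu_x$ for all $c\sim x$ and $z\in T_c$. With $y=V^\top\bu_x/\|\bu_x\|$, this gives
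\begin{equation}\label{eq:ratio}
p_z/p_x=\langle y,D_zy\rangle,\qquad D_z=b\,G^c_{cz}G^c_{zc}\ \text{ acting on the summand $c$.}
\end{equation}
These ratios are positive, since $G^c_{zc}V_{cx}$ is a product of almost surely invertible matrices. Through \eqref{eq:ratio}, a function $F$ of the profile $(p_z)$ becomes a function of $y$. Define a number $\rho_x$ and a probability law $\bP_x$ by
\[
\rho_x\,\bE_xF=\E\,\nu_\gamma(F).
\]
We also regard $\bP_x$ as a joint law of $y$ and the branches. By Proposition \ref{prop:block}, $\rho_x\to\rho$ uniformly in $x$ and $T$.

We relate $\bP_x$ to the eigenvectors by spectral averaging. Make the same definitions at every energy $e$, and vary $\vartheta=\sigma_x\Tr H_x$ with everything else fixed. Each eigenvalue of $W$ moves with speed $p_x/n$. It equals $e$ exactly when $B_x$, taken at energy $e$, is singular. Changing variables from $\vartheta$ to $e$ gives
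\[
\E\sum_{(\lambda,\bu)}f(\lambda)\,p_x\,F=n\int f(e)\,\rho_x(e)\,\bE_x^eF\,\dd e.
\]
Summing over $x$, we see that $\bP_{I_n}$ is a mixture over $e\in I_n$ of the laws $\bP=\sum_x\rho_x\bP_x/\sum_x\rho_x$. Comparing two roots, we get for almost every $e$ the exact identities between laws of the profile
\begin{equation}\label{eq:reroot}
\rho_z\bP_z=\frac{p_z}{p_x}\,\rho_x\bP_x,\qquad\bP=\frac{\rho_x}{\sum_z\rho_z}\cdot\frac1{p_x}\,\bP_x.
\end{equation}
It therefore suffices to prove the Gaussian statements for $\bP$, along any sequence $E_n\to E$ at which \eqref{eq:reroot} holds.

In particular $\E\,\nu_\gamma(\langle y,D_zy\rangle)=\rho_z$. When $\cN(\gamma)\leqslant\Lambda$, Proposition \ref{prop:block}(ii) gives $\nu_\gamma(\langle y,D_zy\rangle)=(\rho+o(1))\Tr R^2D_z$. Hence, at any distance between $x$ and $z$,
\begin{equation}\label{eq:first}
\E\left[\Tr R^2D_z\,;\ \cN(\gamma)\leqslant\Lambda\right]\leqslant2\qquad\text{for }n\geqslant n_0(\Lambda).
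\end{equation}

\begin{prop}\label{prop:branch}
Let $T$, which may depend on $n$, contain a fixed subtree $T^0$ with root $o$. For $x\in T^0$, let $x^-$ be its parent and let $A_x$ be the set of vertices of $T$ whose nearest point in $T^0$ is $x$. Put
\[
Y_x=\frac{p_x}{p_{x^-}}\quad(x\neq o),\qquad Z_x=\frac{p(A_x)}{|A_x|\,p_x}.
\]
Under $\bP_o$ this family is tight. In every subsequential limit all its members are independent, each $Y_x$ has the law of $Y$, and each $Z_x$ has the same limiting law as under $\bP_x$.
\end{prop}
\begin{proof}
Root the tree at $x$ and let $c\sim x$. Then $D_c=\gamma_c^2/b$ and $\Tr R^2D_c\leqslant C\cN_c$. By \eqref{eq:apriori} and \eqref{eq:regen}, $p_c/p_x$ is bounded in $L^2(\bP_x)$. By Proposition \ref{prop:block}(ii), its law is asymptotically that of
\[
b^{-1}\|\gamma_cR_c\mathbf g\|^2=b\,\|(B_c-bm)^{-1}\mathbf g\|^2.
\]
Regard $\mathbf g$ as an extra column with zero load for the block $c$. Proposition \ref{prop:block}(i) then shows that $p_c/p_x\to Y$ under $\bP_x$.

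By the $L^2$ bound and \eqref{eq:reroot}, the laws $\bP_x$, $x\in T^0$, are mutually contiguous. Also $\bE_xZ_x\to1$ by \eqref{eq:reroot}. So the family is tight under each $\bP_x$. Along a subsequence it has limiting laws $\bQ_x$, and these satisfy $\bQ_x=Y_x\bQ_{x^-}$.

Fix $x\in T^0$. For each neighbor $c$ of $x$ in $T^0$, group the variables $p_z/p_x$ and $Z_zp_z/p_x$, where $z\in T^0$ lies on the side of $c$. Let $Z_x-1/|A_x|$ form one more group. By \eqref{eq:ratio}, every variable is a quadratic form in $y$, and different groups involve different branches at $x$. The traces of these forms are tight by \eqref{eq:first}. Proposition \ref{prop:block}(ii) therefore allows us to replace $y$ by $R\mathbf g$, with the branches taken under their original law. Since $R$ is block diagonal and the branches are independent, the groups are independent under $\bQ_x$.

The density $\dd\bQ_o/\dd\bQ_x=p_o/p_x$ belongs to the group of $x^-$. Thus the groups remain independent under $\bQ_o$, and all the other groups keep their laws. Let $\mathcal V_x$ consist of $Z_x$ and of the $Y_z,Z_z$ for the strict descendants $z$ of $x$ in $T^0$. We have shown that, under $\bQ_o$, the variables $Y_x$ and $Z_x$ and the families $(Y_c,\mathcal V_c)$, for $c$ a child of $x$, are independent. Induction from the leaves of $T^0$ completes the proof.
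\end{proof}

\subsection{Estimates uniform in the depth}
Now let $T$ be the $K$-ary tree, with root $o$. Let $(\omega_z)_{z\in T}$ be standard Gaussian vectors in $\mathbb R^n$, independent of each other and of $W$. For $x\neq o$ and $z\in T_x$, set
\[
w_{x,z}=\sqrt b\,G^x_{xz}\omega_z,\qquad\Phi_{x,z}=\|R_xw_{x,z}\|^2,\qquad S_x(q)=\sum_{z\in T_x}\Phi_{x,z}^q.
\]
If $c$ is a child of $x$ and $z\in T_c$, then $w_{x,z}=-\sqrt b\,B_x^{-1}V_{xc}w_{c,z}$. Moreover $\|R_xB_x^{-1}v\|=\|(B_x-bm)^{-1}v\|$ for every $v$. Hence
\begin{equation}\label{eq:step}
\Phi_{x,z}=U_z\,\Phi_{c,z},\qquad U_z=U(w_{c,z}).
\end{equation}
The variable $U_x=\Phi_{x,x}$ is of the same type, with $\omega_x$ as an extra column of zero load. Let $\cF_x$ be generated by the branches at the children of $x$ and their vectors $\omega_z$. Given $\cF_x$, Proposition \ref{prop:block} applies to each $U_z$. We will not need the joint law of the $U_z$.

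The \emph{height} of a vertex is its distance to the leaves below it. For given $n$, the law of the branch at $x\ne o$ depends only on the height of $x$.

\begin{lem}\label{lem:depth}
Let $q>0$ and $0<\eps<\psi(q)$. For $a>0$ small enough, define $\alpha_l(q)=\E[S_x(q)e^{a\cN_x}]$, where $x$ has height $l$. Uniformly in $l$,
\[
c\,e^{(\psi(q)-\eps)l}\leqslant\alpha_l(q)\leqslant Ce^{(\psi(q)+\eps)l},\qquad\alpha_l(q)\leqslant C\,\E S_x(q),\qquad\alpha_l(1)\leqslant CK^l.
\]
If $\psi(qr)<r\psi(q)$ for some $r\in(1,2]$, then also $\E[S_x(q)^re^{a\cN_x}]\leqslant C\alpha_l(q)^r$.
\end{lem}
\begin{proof}
Fix a small $\delta>0$, let $s\in\{q,qr\}$, and let $U$ be one of the $U_z$. We claim that for $a$ small, then $\Lambda$ large, and then $n$ large,
\begin{align}
\E[U^se^{a\cN_x}\mid\cF_x]&\leqslant(1+\delta)\,\E Y^s\,e^{a\cN(\gamma)},\label{eq:A}\\
\E[U^s;\,\cN_x\leqslant\Lambda\mid\cF_x]&\geqslant(1-\delta)\,\E Y^s\,\mathbf 1_{\cN(\gamma)\leqslant K\Lambda},\label{eq:B}\\
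\E[U^se^{a\cN_x};\,\cN_x>\Lambda\mid\cF_x]&\leqslant\delta\,e^{a\cN(\gamma)}.\label{eq:C}
\end{align}
Here $\cN(\gamma)=\sum_c\cN_c$, and \eqref{eq:regen} holds given $\cF_x$. By Cauchy--Schwarz and \eqref{eq:apriori}, the left side of \eqref{eq:A} is at most $C_ae^{a\cN(\gamma)/2}$. This suffices when $\cN(\gamma)$ exceeds a constant depending on $a$. Below that constant, Proposition \ref{prop:block}(i) and the bound $\|e^{a\cN_x}-1\|_2\leqslant Ca$ show that the left side is at most $\E Y^s+Ca\|Y^s\|_2+o(1)$. This proves \eqref{eq:A}. In the same way, the left side of \eqref{eq:B} is at least $\E Y^s-Ce^{-\Lambda/4}\|Y^s\|_2-o(1)$ when $\cN(\gamma)\leqslant K\Lambda$. That of \eqref{eq:C} is at most $C_ae^{-\Lambda/8}e^{a\cN(\gamma)}$. By \eqref{eq:regen} we may also assume $\E e^{a\cN_x}\leqslant1+\delta$ and $\P(\cN_x>\Lambda)\leqslant\delta$.

Let $\beta_l=\E[S_x(q);\,\cN_x\leqslant\Lambda]$, so that $c\leqslant\beta_0\leqslant\alpha_0\leqslant C$. By \eqref{eq:step} and the independence of the branches, the three estimates give
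\begin{gather*}
\alpha_{l+1}\leqslant(1+\delta)^{K+1}\E Y^q\,(1+K\alpha_l),\qquad\beta_{l+1}\geqslant(1-\delta)^Ke^{\psi(q)}\beta_l,\\
\alpha_{l+1}\leqslant e^{a\Lambda}\beta_{l+1}+\delta(1+\delta)^K(1+K\alpha_l).
\end{gather*}
The first two inequalities give the exponential bounds and show that $\beta_l$ increases. The third then gives $\beta_l\leqslant\alpha_l\leqslant C\beta_l$. For $q=1$, apply \eqref{eq:first} at the parent of $x$, with $\Delta\Lambda$ in place of $\Lambda$. The average of $\Phi_{x,z}$ over $\omega_z$ is $\Tr R^2D_z$, and the other branches at that parent are independent of $T_x$. Hence $\beta_l\leqslant C|T_x|\leqslant CK^l$.

Finally let $\alpha'_l=\E[S_x(q)^re^{a\cN_x}]$. Minkowski's inequality and \eqref{eq:A} give
\[
\E[S_x(q)^re^{a\cN_x}\mid\cF_x]\leqslant(1+\delta)\,\E Y^{qr}\Big(1+\sum_cS_c(q)\Big)^r\prod_ce^{a\cN_c}.
\]
For independent $X_i\geqslant0$ and $1\leqslant r\leqslant2$, we have $\E(\sum X_i)^r\leqslant\sum\E X_i^r+(\sum\E X_i)^r$. This follows from $(\sum X_i)^r\leqslant\sum_iX_i\big(X_i^{r-1}+(\sum_{j\neq i}X_j)^{r-1}\big)$ and Jensen's inequality. We apply it under the product law tilted by $\prod_ce^{a\cN_c}$, and obtain
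\[
\alpha'_{l+1}\leqslant(1+\delta)^{K+1}e^{\psi(qr)}\alpha'_l+C\beta_l^r.
\]
Divide by $\beta_{l+1}^r$. Since $\psi(qr)<r\psi(q)$, for small $\delta$ the ratio $\alpha'_l/\beta_l^r$ satisfies a contracting affine inequality. It is therefore bounded.
\end{proof}

\subsection{The cascade and the transition}
\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\emph{Convergence of the process.} Since $q_*>1$, there is $r\in(1,2]$ with $\psi(r)<r\psi(1)=r\log K$. Write $Z_x=p(T_x)/(|T_x|p_x)$. We apply \eqref{eq:apriori} at $x$ to $D=\sum_{z\in T_x\setminus\{x\}}D_z$. Here $\Tr R^2D$ is the average of $\sum_cS_c(1)$ over the vectors $\omega_z$, with $c$ running over the children of $x$. Jensen's inequality, \eqref{eq:regen} and Lemma \ref{lem:depth} give
\begin{equation}\label{eq:UI}
\bE_xZ_x^r\leqslant C\qquad\text{for all }x\in T.
\end{equation}
Fix a word $v$ and $\ell\geqslant|v|$. Under $\bP_o$,
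\begin{equation}\label{eq:decomp}
\frac{p(T_v)}{|T|p_o}=\sum_{x\in T_v,\,|x|=\ell}\frac{|T_x|}{|T|}\cdot\frac{p_x}{p_o}\,Z_x+o(1)
\end{equation}
in probability. Apply Proposition \ref{prop:branch} to the first $\ell$ generations. Every subsequential limit of \eqref{eq:decomp}, jointly in $v$, has the form $K^{-\ell}\sum_x\Pi_xZ_x$. The $Z_x$ are independent of each other and of the $\Pi_x$. By \eqref{eq:reroot} and \eqref{eq:UI}, they have mean one and bounded $r$-th moments. The von Bahr--Esseen inequality gives
\[
\E\Big|K^{-\ell}\sum_x\Pi_x(Z_x-1)\Big|^r\leqslant Ce^{(\psi(r)-r\log K)\ell}\xrightarrow[\ell\to\infty]{}0.
\]
So the variables \eqref{eq:decomp} converge jointly to the increments of $\M$ over the $K$-adic intervals. The indices in $T_v$, divided by $N$, fill an interval that converges to the one coded by $v$. The processes are nondecreasing and $\M$ is continuous, so $Z_o\X\to\M$ in distribution under $\bP_o$. By \eqref{eq:reroot}, $\bP=(1+o(1))Z_o\bP_o$, and $Z_o$ is uniformly integrable by \eqref{eq:UI}. This proves the first claim. It also shows that convergence in probability transfers from $\bP_o$ to $\bP$, and that $\log(|T|p_o)$ is tight.

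\emph{The exponents.} Call two positive random variables \emph{comparable} if the logarithm of their ratio is tight. For positive variables $X_i$ and weights $t_i\geqslant0$ of sum one, Markov's inequality gives
\[
\P\Big(\sum_it_iX_i<\delta/2\Big)\leqslant2\max_i\P(X_i<\delta).
\]
Thus a convex combination of variables that have bounded means and are uniformly comparable to $1$ is comparable to $1$, whatever their dependence. We use this four times, conditionally.
\begin{enumerate}[label=(\arabic*)]
\item By \eqref{eq:step} and Proposition \ref{prop:block}(i), $S_x(q)$ is comparable to $1+\sum_cS_c(q)$.
\item Under $\bP_o$, by Proposition \ref{prop:block}(ii), $\sum_{c\sim o}S_c(q)$ is comparable to $\sum_{c\sim o}\sum_{z\in T_c}|\langle w_{c,z},y\rangle|^{2q}$.
\item Given $y$ and the matrices of the branches, $\langle w_{c,z},y\rangle$ is a centered Gaussian of variance $p_z/p_o$. So the last sum is comparable to $\sum_{z\neq o}(p_z/p_o)^q$.
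\item Under $\bP_{I_n}$, given the profile, each $\bu_x/\|\bu_x\|$ is uniform on the sphere by orthogonal invariance. So $\sum_i|u(i)|^{2q}$ is comparable to $n^{1-q}\sum_xp_x^q$.
\end{enumerate}
The law of the branches under $\bP_o$ has the bounded density $\nu_\gamma(1)/\rho_o$. To prove \eqref{eq:ipr} for $q<q_*$, it thus suffices to show that, in probability under the original law,
\begin{equation}\label{eq:free}
\sum_{c\sim o}S_c(q)=e^{(\psi(q)+o(1))L}.
\end{equation}
We have $\psi(q)\geqslant q\psi(q_*)/q_*>0$, because $\E Y^{q_*}\geqslant1$. Also $\psi(qr)<r\psi(q)$ for $r>1$ close to $1$. So all of Lemma \ref{lem:depth} applies, and Markov's inequality gives the upper bound in \eqref{eq:free}. By the Paley--Zygmund inequality, $S_x(q)\geqslant ce^{(\psi(q)-\eps)l}$ with probability at least $c$, uniformly in the height $l$. The $K^\ell$ branches at a fixed depth $\ell$ are independent, so one of them satisfies this bound with probability at least $1-(1-c)^{K^\ell}$. We carry the bound up to the children of the root by (1). Letting $\ell\to\infty$ and then $\eps\to0$ proves \eqref{eq:free}.

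For $q\geqslant q_*$, put $\tau_n(q)=-\log\sum_xp_x^q/\log|T|$. The function $\tau_n(q)/q$ is nondecreasing, which gives $\tau_n(q)\geqslant q\tau(q_*)/q_*-o(1)$. The function $\tau_n$ is concave and $\tau'(q_*)=\tau(q_*)/q_*$, which gives the opposite inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Draw the profile from $\bP$, and then draw two vertices independently from the profile. Let $\delta_l$ be the probability that their last common ancestor has height $l$. For a vertex $x$ of height $l\geqslant1$ with distinct children $c,c'$, put
\[
\mu=\min\big(p(T_c),p(T_{c'})\big)/p_x.
\]
By \eqref{eq:reroot}, $\bE p_x\leqslant C/|T|$ and $\bE[p(T_c)p(T_{c'})]\leqslant C\,\bE_x\mu/|T|$. There are at most $|T|K^{-l}$ vertices of height $l$, so
\begin{equation}\label{eq:delta}
\delta_l\leqslant CK^{-l}(1+\bE_x\mu).
\end{equation}
Let $\frac12\leqslant q\leqslant1$ with $\psi(q)>0$. We bound $\mu^{2q}$ by $(p(T_c)p(T_{c'})/p_x^2)^q$, and apply Cauchy--Schwarz under $\nu_\gamma$ together with \eqref{eq:apriori}. Writing $\E_\omega$ for the average over the $\omega_z$, we get
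\[
\nu_\gamma(\mu^{2q})\leqslant Ce^{a\cN(\gamma)}\big(\E_\omega S_c(1)\big)^q\big(\E_\omega S_{c'}(1)\big)^q.
\]
By concavity, a nonnegative Gaussian quadratic form $\Phi$ satisfies $(\E\Phi)^q\leqslant C\,\E\Phi^q$. Hence $(\E_\omega S_c(1))^q\leqslant C\,\E_\omega S_c(q)$. The branches at $x$ are independent, and therefore
\begin{equation}\label{eq:min}
\bE_x\mu^{2q}\leqslant C\alpha_{l-1}(q)^2.
\end{equation}

If $\kappa<\kappa_c$, then $q_*<1$, and we can choose $q<1$ close to $1$ with $0<\psi(q)/q<\log K$. Now \eqref{eq:delta}, \eqref{eq:min} and Lemma \ref{lem:depth} give $\delta_l\leqslant Ce^{-cl}$. The distance between the two vertices is at most $2l$, so this proves exponential localization.

Suppose only that $\kappa\leqslant\kappa_c$, and let $x$ have a fixed depth $k=L-l$. By \eqref{eq:min} with $q=1$, the variable $K^{-l}\mu$ is bounded in $L^2(\bP_x)$. It is also at most $CZ_x$. Apply Proposition \ref{prop:branch} to the first $\ell$ generations below $x$, as in \eqref{eq:decomp}. The limiting variables $Z_z$ have mean at most one, by Fatou's lemma. By Jensen's inequality, every limit $Z$ of $Z_x$ under $\bP_x$ satisfies $\E\sqrt Z\leqslant\E\sqrt{\M_\ell(1)}$. The right side tends to zero with $\ell$, since $\M=0$. Thus $K^{-l}\bE_x\mu\to0$, and $\delta_{L-k}\to0$ for each $k$.

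It follows that the distance between two independent samples of $\dd\X$ tends to zero in probability. Since $\bE p_x=(1+o(1))/|T|$ uniformly in $x$, each sample is asymptotically uniform on $[0,1]$. This proves the convergence to a uniform Dirac mass.
\end{proof}

\subsection{General entries}\label{sec:univ}
We use two more known results, for a fixed tree $T$. In the Gaussian model, the number $\mathsf n(J)$ of eigenvalues of $\cW$ in an interval satisfies $\E\mathsf n(J)\leqslant C|J|$ and $\E[\mathsf n(J)(\mathsf n(J)-1)]\leqslant C|J|^2$ \cite{PSSS19}. In both models the local semicircle law of \cite{EKYY13} holds in the bulk: for $\im z\geqslant n^{-1+\delta}$, the entries of $(W-z)^{-1}-m_{\mathrm{sc}}(z)$ are $O(n^{-\delta/3})$ outside an event of probability $O(n^{-k})$, for all $\delta,k>0$. Its stability hypothesis holds because the variance matrix is within $O(1/n)$, as an operator on $\ell^\infty$, of the projection that averages over each block. In this subsection constants may depend on $T$.

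\begin{proof}[Proof of Theorem \ref{thm:tree}]
In the Gaussian model, $\bP=\sum_o\rho_o\bP_o/\sum_o\rho_o$ with $\rho_o\to\rho$. The claim then follows from Proposition \ref{prop:branch} with $T^0=T$.

We compare the two models through the functions $\Theta_x(z)=\Tr\mathbf 1_x(\cW-z)^{-1}$, where $\mathbf 1_x$ projects on the block $x$ and $\im z>0$. In the Gaussian model they are tight. Indeed, with the tree rooted at $x$, we have $\Theta_x(0)=\Tr B_x^{-1}$, and $\Tr(B_x-\ii)^{-1}$ is tight by \eqref{eq:loadedlaw}. The eigenvalues of $B_x$ and of $\cW$ have bounded intensity, which lets us pass from $\ii$ to $0$ and then from $0$ to $z$. Let $F$ be a smooth compactly supported function of all the $\Theta_x(z_k)$, for finitely many points $z_k$. We show that $\E F$ is the same in both models up to $o(1)$.

\emph{Step 1: Gaussian couplings.} Replace the entries of the $V_{xy}$ by Gaussians one at a time, as in \cite{EYY12}. By the local law, the resolvent entries of each intermediate matrix at $E_n+z_k/n$ are $O(n^{C\delta})$ with overwhelming probability. So are the first three derivatives of $F$ with respect to one entry of $W$. There are $O(n^2)$ replacements, two moments match, and the third absolute moments are $O(n^{-3})$. The total error is $O(n^{-1+C\delta})$.

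\emph{Step 2: removing distant eigenvalues.} Condition on the $H_x$ and diagonalize them. The couplings remain standard Gaussian, and the diagonal entries $\xi_\alpha$ of $\cW$ are the rescaled eigenvalues of the blocks. Fix a large $J$, and apply Proposition \ref{prop:inputs}(b) at dyadic heights. Outside an event of probability $O(J^{-2})$, each block satisfies
\begin{equation}\label{eq:pv}
\Big|\sum_{|\xi_\alpha|>t}\xi_\alpha^{-1}\Big|\leqslant C,\qquad\sum_{|\xi_\alpha|>t}\xi_\alpha^{-2}\leqslant\frac Ct\qquad\text{for all }t\geqslant J.
\end{equation}
Delete the indices with $|\xi_\alpha|>J$ in decreasing order of $|\xi_\alpha|$. When an index $\alpha$ of the block $x$ is deleted, compensate by subtracting $b/\xi_\alpha$ from the diagonal of the neighboring blocks and adding $1/\xi_\alpha$ to $\Theta_x$. By \eqref{eq:pv}, the accumulated compensations stay bounded.

We claim that each deletion changes $\E F$ by $O(\xi_\alpha^{-2})$. Let $G$ be the resolvent at $z=z_k$ of the current matrix without $\alpha$. Let $v$ be the column of $\alpha$, which is Gaussian and independent of $G$. Relative to $G$, keeping $\alpha$ and compensating for it add to $\Theta_y$, respectively,
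\[
\frac{\delta_{xy}+v^\top G\mathbf 1_yGv}{\xi'_\alpha-z-v^\top Gv}\qquad\text{and}\qquad\frac{\delta_{xy}+\E_v[v^\top G\mathbf 1_yGv]}{\xi_\alpha}+O\big(\xi_\alpha^{-2}\|G\|_\HS^2\big),
\]
where $\xi'_\alpha=\xi_\alpha+O(1)$ is the current diagonal entry. The first quantity is bounded by $1/\im z$, and the compensation changes $\|G\|_\HS$ by a bounded factor. Recall that $\im\Tr G=\im z\,\|G\|_\HS^2$ and that $F$ has compact support. So both values of $F$ vanish unless $\|G\|_\HS$ and all $\Tr\mathbf 1_yG$ are bounded. In that case the quadratic forms in $v$ have bounded moments. The first-order Taylor terms of $F$ then agree in expectation up to $O(\xi_\alpha^{-2})$, which proves the claim.

The total error is $O(1/J)$. What remains is a bounded continuous function of the points $\xi_\alpha\in[-J,J]$ and of the sums $\sum_{|\xi_\alpha|>J}\xi_\alpha^{-1}$ over each block. Such a sum differs from $\sum_\alpha(\xi_\alpha-\ii s)^{-1}=m+O(1/s)+o(1)$ by a sum whose terms decay like $\xi_\alpha^{-2}$. By Proposition \ref{prop:inputs}(b) and (c), these data have the same limiting law for Wigner and GOE blocks. Letting $J\to\infty$ completes the comparison.

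\emph{Step 3: conclusion.} The measures $\sum_{(\lambda,\bu)}p_x\delta_{n(\lambda-E_n)}$, $x\in T$, thus have the same subsequential limits in both models. By the bounds from \cite{PSSS19}, the limiting eigenvalue process is simple. So the eigenvalue processes marked by the profiles also have the same limits. By the Gaussian case and the same bounds, any limit has intensity $|T|\rho\,\dd t\otimes\mathcal P$, where $\mathcal P$ is the law in the statement. For a continuous function $0\leqslant f\leqslant1$ of the profile, Fatou's lemma gives
\[
\liminf_{n\to\infty}\E\sum_{\lambda\in(E_n,E_n+1/n)}f\geqslant|T|\rho\,\mathcal P(f).
\]
This holds for every sequence $E_n\to E$, so we may sum it over disjoint windows in $I_n$. By the local law, $\E\,\#\{\lambda\in I_n\}=(1+o(1))N\rho|I_n|$. Hence $\liminf\bE_{I_n}f\geqslant\mathcal P(f)$. The same bound for $1-f$ gives convergence.

For the last assertion, choose $L_n\to\infty$ so slowly that the profiles in the two models can be coupled at $\ell^1$ distance $o(1)$ in probability. The profile determines $\dd\X$ up to a displacement of mass by $1/|T|$, so $\dd\X$ has the same limit in both models. When the limit has no atoms, this gives the convergence of $\X$.
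\end{proof}

\section{Examples of limiting processes}
In the first three examples we let $n\to\infty$ first, so they hold in both models under the assumptions of Theorem \ref{thm:tree}.

\paragraph{Two blocks.} If $T$ is a single edge, the mass of the first block converges to $1/(1+Y)$ or $Y/(1+Y)$, each with probability $\frac12$. This law interpolates between a fair coin as $\kappa\to0$ and the constant $\frac12$ as $\kappa\to\infty$. Changing the root in \eqref{eq:reroot} also gives the identity $\E f(1/Y)=\E[Yf(Y)]$ for the variable \eqref{eq:Y}. In particular $\E Y^q=\E Y^{1-q}$, which is the symmetry of the sigma-model transfer operator recalled in \cite{STM17}.

\paragraph{Geometric Brownian motion.} Let $T$ be a path with $L$ vertices, so that $W$ is a block band matrix. Let $L,\kappa\to\infty$ with $L/(\pi\kappa)\to\varsigma^2\in(0,\infty)$. By Lemma \ref{lem:Y}, the variables $Y_e-1$ are centered, with variance $(\varsigma^2+o(1))/L$ and fourth moment $O(L^{-2})$. Expanding $\log Y_e$ to second order and applying Donsker's theorem gives
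\[
\X\xrightarrow{(d)}\left(\frac{\int_0^te^{\varsigma\mathbf B_{s-t_0}-\varsigma^2|s-t_0|/2}\,\dd s}{\int_0^1e^{\varsigma\mathbf B_{s-t_0}-\varsigma^2|s-t_0|/2}\,\dd s}\right)_{t\in[0,1]}.
\]
In this iterated limit, block band matrices thus have the shape \eqref{eq:RV} found in \cite{RV18} for a single channel.

\paragraph{Integrated Brownian motion.} On the same path, let $L\to\infty$ with $L/\kappa\to0$. The profile is now asymptotically flat, and the same expansion gives
\[
\sqrt{\frac{\pi\kappa}L}\,\big(\X(t)-t\big)\xrightarrow{(d)}\int_0^t\mathbf B_s\,\dd s-t\int_0^1\mathbf B_s\,\dd s.
\]
The observable that produces a Brownian bridge in \cite{BR25} gives here a Gaussian process with one more derivative.

\paragraph{Weak multifractality.} Return to the setting of Theorem \ref{thm:main}(i), and let $\kappa\to\infty$ in the formula for $\tau$. By Lemma \ref{lem:Y}, $\E Y^q=1+q(q-1)/(2\pi\kappa)+O(\kappa^{-3/2})$ for each $q>0$. Hence $q_*\to\infty$ and
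\[
\tau(q)=q-1-\frac{q(q-1)}{2\pi\kappa\log K}+O(\kappa^{-3/2}).
\]
This is the parabolic spectrum of weak multifractality described in \cite{EM08}.

\end{document}
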